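# A Short Proof of the Excess Risk Bound for Pseudo-Label Validation in Kernel GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-label validation chooses a ridge penalty for an unlabeled target domain by scoring each candidate against an imputation model. Weill and Wang showed that, for kernel generalized linear models (GLMs), the selected estimator adapts to an unknown covariate shift. We give a short, self-contained proof of their theorem. A single strong convexity inequality compares each estimator with an explicit Newton step, and the target sample is handled by the scalar Bernstein inequality. No localization lemma, perturbation analysis of a noise-dependent Hessian, or intermediate in-sample risk bound is needed. The proof uses no regularity of the target spectrum. It also gives their fixed-design oracle inequality in a few lines.

## 1. Introduction

Under *covariate shift* (Shimodaira, 2000), training and test inputs have different distributions but generate labels by the same rule. A penalty tuned on the source may then be a poor choice for the target, where no labels are available for validation. Wang (2026) addressed this for kernel ridge regression by training candidates on one half of the source sample and an undersmoothed imputer on the other. The imputer's predictions stand in for the target labels.

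Weill and Wang (2026a, 2026b) extended the method to kernel GLMs. Their main theorem (Theorem B.1 of 2026a, whose numbering we use) bounds the target excess risk in terms of an effective sample size. Their proof, the only one we know, first localizes the estimator. It then obtains a pointwise rate by a self-bounding argument for the inverse of a noise-dependent Hessian, and repeats that expansion for the candidates and the imputer. Finally it applies a fixed-design oracle inequality (Theorem 4.1) and converts in-sample risks and covariance operators into population ones.

Our proof rests on three steps. We continue the log-partition function quadratically outside the range of interest, which removes the need for localization. We evaluate the gradient of the loss at an explicit Newton step, so that the only Hessian involved is free of label noise. We then compare the validation criterion directly with the population risk. The only external inputs are three standard concentration inequalities.

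These devices have precedents. Linearization around a noise-free penalized solution goes back to Cox and O'Sullivan (1990), and related expansions appear in Shang and Cheng (2013) and Spokoiny (2017). Bach (2010) compares logistic regression with one Newton step. Quadratic continuation is familiar from empirical likelihood (Owen, 2001), and Bernstein's inequality is the usual tool for hold-out selection (Massart, 2007). From Wang (2026) and Weill and Wang (2026a) we retain the treatment of the effective sample size and the penalty grid, and the observation that the imputer's noise matters along only one direction per candidate. The latter paper also identified that a pointwise error of order $n^{-1/4}$ makes the nonlinearity harmless.

**Notations.** The symbols $\lesssim$ and $\asymp$ hide absolute constants. For a measure $\nu$, we write $\nu h=\int h\,d\nu$ and $\|h\|_\nu^2=\nu h^2$. For a positive semi-definite operator $V$, we write $\|h\|_V^2=\langle h,Vh\rangle$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. We set $\|X\|_{\psi_1}=\sup_{p\ge1}p^{-1}(\mathbb E|X|^p)^{1/p}$, with a further supremum over unit projections when $X$ is a vector.

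## 2. Unsupervised domain adaptation setup

### 2.1. Kernel GLMs under covariate shift

The data are i.i.d. source pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim P$ and, independently, i.i.d. target covariates $(x_{0i})_{i\le n_0}$ with law $Q$. The empirical covariate distributions are $\hat P$ and $\hat Q$. For a convex log-partition function $a:\mathbb R\to\mathbb R$, the labels satisfy $\mathbb E[y_i\mid x_i]=a'(f^*(x_i))$.

The signal $f^*$ lies in a reproducing kernel Hilbert space $\mathcal F$ with feature map $\Phi$, so that $f(x)=\langle f,\Phi(x)\rangle$. Let $\Sigma=P(\Phi\otimes\Phi)$ and $\Sigma_0=Q(\Phi\otimes\Phi)$, with eigenvalues $(\mu_i)$ and $(\mu_{0i})$. The target excess risk is

$$\mathcal R(f)=Q\big[a(f)-a(f^*)-a'(f^*)(f-f^*)\big].$$

### 2.2. The model selection procedure

Split the source sample at random into halves $\mathcal D_1,\mathcal D_2$ of size $N=n/2$. The fit on a half $\mathcal D$ with penalty $\lambda$ minimizes

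$$\frac1N\sum_{(x,y)\in\mathcal D}\big[a(f(x))-yf(x)\big]+\frac\lambda2\|f\|^2. \tag{2.1}$$

The candidates $\hat f_1,\dots,\hat f_m$ are the fits on $\mathcal D_1$ with penalties $\lambda_1,\dots,\lambda_m$. The imputer $\tilde f$ is the fit on $\mathcal D_2$ with penalty $\tilde\lambda$. The output $\hat f=\hat f_{\hat\jmath}$ is a candidate minimizing

$$\widehat R(f)=\hat Q\big[a(f)-a'(\tilde f)f\big]. \tag{2.2}$$

## 3. Assumptions and theoretical guarantees

### 3.1. Assumptions

The following conditions are implied by Assumptions B.1–B.5 of Weill and Wang (2026a).

**Assumption 3.1** (Kernel). *The kernel has a Mercer expansion $\sum_i\mu_i\phi_i(x)\phi_i(x')$, with $(\phi_i)$ orthonormal in $L^2(P)$, $\|\phi_i\|_\infty\le M_1$ and $\mu_i\le Ai^{-2}$.*

Orthonormality forces $M_1\ge1$. Let $M_2$ bound $\|\Phi(x)\|$ almost surely under $P$ and $Q$. After discarding a common null set, we may assume that this bound holds everywhere.

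**Assumption 3.2** (Signal and noise). *We have $\|f^*\|\le R$. Given the covariates, each $\varepsilon_i=y_i-a'(f^*(x_i))$ satisfies $\|\varepsilon_i\|_{\psi_1}\le\sigma$.*

**Assumption 3.3** (Local curvature). *The function $a$ is twice continuously differentiable. With $C=RM_2$, the function $a''$ is $L$-Lipschitz on $[-2C,2C]$ and satisfies $0<k\le a''\le K$ there.*

A *model constant* is a positive number depending only on $(a,A,M_1,M_2,\sigma,R)$. The symbol $O(\cdot)$ hides model constants.

### 3.2. Main results

Let $\mu^2=M_1^6\sigma^2$, $\kappa=K/k$ and $\ell=\log(n/\delta)$. Define

$$n_{\rm eff}=\sup\Big\{t\le n:\ t\Sigma_0\preceq n\Sigma+\frac{\mu^2}{k}I\Big\},\qquad \Psi(\rho)=\rho R^2+\frac{\sigma^2}{n_{\rm eff}}\sum_i\frac{\mu_{0i}}{k\mu_{0i}+\rho}.$$

**Theorem 3.1** (Excess risk; Weill and Wang, 2026a, Theorem B.1). *Suppose Assumptions 3.1–3.3 hold, and let $\delta\in(0,1/e]$ and $n_0\ge1$. Take*

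$$\lambda_j=\frac{2^{j-1}\mu^2}{n},\qquad m=\lceil\log_2n\rceil+1,\qquad \tilde\lambda=\frac{\mu^2\log^7(n)\log(n_0/\delta)}{n}.$$

*With probability at least $1-\delta$,*

$$\mathcal R(\hat f)\le\zeta\inf_{\rho>0}\Psi(\rho)+\zeta R^2(1+L^2)\mu^2\Big(\frac1{n_{\rm eff}}+\frac1{n_0}\Big) \tag{3.1}$$

*in each of the following cases.*

1. *The sample is large enough that, for a suitable model constant $c_0$,*
$$\log(n/\delta)\le c_0n^{1/8}. \tag{3.2}$$
*Here $\zeta\asymp\kappa^2\log^8(nn_0/\delta)$.*
2. *The sample size is arbitrary, and either $\delta\ge n^{-3}$ or $a''$ is bounded on $\mathbb R$. Here $\zeta=O(\log^{18}(nn_0/\delta))$.*

Appendix A contains the proof.

*Remark 3.1* (Range of $n$ and $\delta$). The original statement displays no condition linking $n$ and $\delta$. Its proof takes $n$ large and uses $n\ge(4/\delta)^{1/3}$ (their Lemma H.2), a regime contained in each of our two cases. Some qualification is necessary. Appendix A.5 shows that (3.1) can fail for Poisson regression when $n$ is fixed and $\delta\to0$, and that $\zeta$ cannot have absolute coefficients for all $n$.

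*Remark 3.2* (Explicit constants). Under (3.2), the proof applies to every $\tilde\lambda\ge\mu^2/n$. This includes the rule $\tilde\lambda=\min_j\lambda_j$ used in practice by Weill and Wang (2026b). With

$$\Delta=\frac1{n_{\rm eff}}\Big(n\tilde\lambda R^2+\frac{\sigma^2\ell^2}{k}+\frac{L^2A\sigma^2\ell^4}{k^4}\Big)+\frac{(kC^2+A)\ell}{n_0},$$

it gives

$$\mathcal R(\hat f)\lesssim\kappa\ell^2\Big(\inf_{\rho>0}\Psi(\rho)+\frac{\mu^2R^2}{n_{\rm eff}}\Big)+\kappa^2\Delta. \tag{3.3}$$

### 3.3. Proof structure

Section 4 reduces model selection to an elementary inequality, and Section 5 states the linearization of the estimators. Appendix A combines the two. They are proved in Appendices C and B respectively, and Appendix D records the concentration inequalities.

## 4. Generic model selection analysis

**Lemma 4.1** (Selection). *Let $r_j\ge0$, $S_j\in\mathbb R$ and $s\ge0$ satisfy $|S_j-r_j|\le s\sqrt{r_j}+s^2$ for $1\le j\le m$. If $\hat\jmath$ minimizes $S_j$, then $\sqrt{r_{\hat\jmath}}\le\min_j\sqrt{r_j}+2s$.*

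The main proof applies this lemma to population risks. Applied to in-sample risks, it gives the fixed-design oracle inequality, which we include although Theorem 3.1 no longer depends on it. Let $\mathcal R_{in}$ denote $\mathcal R$ with $\hat Q$ in place of $Q$.

**Theorem 4.1** (Oracle inequality; Weill and Wang, 2026a, Theorem 4.1). *Suppose Assumption 3.3 holds and $\delta\in(0,1)$. Let the target points and the candidates be deterministic, with $|f^*|\le C$ and $|\hat f_j|\le2C$ at these points. Write $\tilde f(x_{0i})=f^*(x_{0i})+B_i+\tilde\varepsilon_i$, where $\|\tilde\varepsilon\|_{\psi_1}\le\tilde\sigma$. Assume that $\max_i|B_i+\tilde\varepsilon_i|\le\eta\le C$ with probability at least $1-\delta/2$. Then, with probability at least $1-\delta$, for all $\epsilon>0$,*

$$\mathcal R_{in}(\hat f)-(1+\epsilon)\min_j\mathcal R_{in}(\hat f_j)\lesssim\frac{K}{n_0k}\Big(1+\frac1\epsilon\Big)\xi,$$

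*where $\xi=K\tilde\sigma^2\log^2(m/\delta)+K\|B\|^2+L^2n_0\eta^4/k$.*

*Remark 4.1* (Range of the candidates). The original proof uses $|\hat f_j|\le2C$ implicitly, through its Eq. (A.3). The result is false for unrestricted candidates. Take the logistic loss at one point, $f^*=0$, $\tilde f=\eta>0$, and candidates $-M$ and $(1+\eta)M$. As $M\to\infty$, the second is selected, both risks diverge, and their ratio tends to $1+\eta$.

## 5. Analysis of the kernel GLM estimator

Let $\bar a$ be the $C^2$ function that equals $a$ on $[-2C,2C]$ and is quadratic on each of the two remaining half-lines. Then $k\le\bar a''\le K$, and $\bar a''$ is $L$-Lipschitz, on all of $\mathbb R$.

Let $f_1,\dots,f_m$ be the candidates and $f_0$ the imputer, computed with $\bar a$ in place of $a$ in (2.1). Set $\lambda_0=\tilde\lambda\ge\lambda_1$. Appendix A.3 shows that these fits coincide with the original ones with high probability.

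For $0\le j\le m$, let $f_j^\circ$ be the same fit with each label $y_i$ replaced by its conditional mean. The Newton step from $f_j^\circ$ for the observed labels is

$$u_j=H_j^{-1}\frac1N\sum_i\varepsilon_i\Phi(x_i),\qquad H_j=\frac1N\sum_i\bar a''(f_j^\circ(x_i))\,\Phi(x_i)\otimes\Phi(x_i)+\lambda_jI, \tag{5.1}$$

where the sums run over the half used to train $f_j$. Since $H_j$ depends only on the covariates, $u_j$ is linear in the noise. We write

$$g_j=f_j-f^*,\qquad b_j=g_j-u_j,\qquad \omega=n/n_{\rm eff}\ge1.$$

**Proposition 5.1** (Linearization). *Suppose Assumptions 3.1–3.3 and (3.2) hold. There are deterministic numbers $\tau\asymp\ell\,(A\sigma^2/(k^3n))^{1/4}$ and $\bar C\asymp C+\sqrt{A/k}$, with $\bar C\ge C$, such that the following hold simultaneously with probability at least $1-\delta/2$.*

- **(a)** *For $0\le j\le m$, $\ k\|b_j\|_Q^2\lesssim\omega(\lambda_jR^2+L^2\tau^4/k)$.*
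- **(b)** *For $0\le j\le m$, $\ k\|u_j\|_Q^2\lesssim\ell^2\Psi(\omega\lambda_j)$ and $Qu_j^4\le2\tau^4$.*
- **(c)** *For $1\le j\le m$, $\ |Q[\bar a''(f^*)g_ju_0]|\lesssim\kappa\sigma\ell\,\|g_j\|_Q/\sqrt{n_{\rm eff}}$.*
- **(d)** *For $0\le j\le m$, $\ \|f_j\|_\infty\le\bar C$. Moreover, $|f_j|\le2C$ outside a common set $E$ with $(\hat P+\hat Q+Q)(E)\le n^{-2}$.*

Up to logarithms, $\tau^4$ has the order $1/n$ of the smallest penalty. Part (a) therefore says that the nonlinearity costs essentially no more than the ridge bias.

## 6. Conclusion

A kernel GLM estimator equals the signal, plus a term linear in the noise, plus a remainder comparable to the ridge bias. One gradient evaluation establishes this decomposition, and a standard hold-out argument then gives the excess risk bound. The eigenfunction and decay conditions on the target distribution in the original theorem are not needed.

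# Appendices

Since $\ell\ge1$, condition (3.2) gives $n\ge c_0^{-8}$ and $\ell^2n^{-1/4}\le c_0^2$. Choosing $c_0$ small thus makes $\log n$ larger, and $\ell^2n^{-1/4}$ smaller, than any prescribed model constant. The phrase "by (3.2)" refers to such a choice, which we make finitely many times.

## A. Proof of Theorem 3.1

In A.1–A.3 we assume (3.2) and use the event of Proposition 5.1. Let $r_j$ be the excess risk of $f_j$ computed with $\bar a$. Taylor's formula and the definitions give

$$\frac k2\|g_j\|_Q^2\le r_j\le\frac K2\|g_j\|_Q^2,\qquad \Delta\asymp\omega\Big(\lambda_0R^2+\frac{L^2\tau^4}{k}\Big)+\frac{\sigma^2\ell^2}{kn_{\rm eff}}+\frac{k\bar C^2\ell}{n_0}. \tag{A.1}$$

### A.1. Excess risk of the best candidate

Put $\rho_j=\omega\lambda_j$. Parts (a) and (b) give $r_j\lesssim\kappa(\ell^2\Psi(\rho_j)+\Delta)$.

Fix $\rho>0$. If $\rho\le\rho_m$, the first grid point $\rho_j\ge\rho$ satisfies $\rho_j\le2\rho+\rho_1$. Hence $\Psi(\rho_j)\le2\Psi(\rho)+\rho_1R^2$.

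If $\rho>\rho_m$, we use $\rho_m\ge\omega\mu^2$ and $\sum_i\mu_{0i}\le M_2^2$. The second term of $\Psi(\rho_m)$ is at most $M_2^2/n$, which by (3.2) is at most $\mu^2R^2\le\rho R^2$. Hence $\Psi(\rho_m)\le2\Psi(\rho)$.

Since $\rho_1=\mu^2/n_{\rm eff}$, we obtain

$$\min_{1\le j\le m}r_j\lesssim\kappa\ell^2\Big(\inf_{\rho>0}\Psi(\rho)+\frac{\mu^2R^2}{n_{\rm eff}}\Big)+\kappa\Delta. \tag{A.2}$$

### A.2. Accuracy of the validation loss

For $1\le j\le m$, let $Z_j=\bar a(f_j)-\bar a(f^*)-\bar a'(f_0)g_j$. Then

$$r_j-QZ_j=Q\big[(\bar a'(f_0)-\bar a'(f^*))g_j\big].$$

Since $f_0=f^*+u_0+b_0$, we have pointwise

$$|\bar a'(f_0)-\bar a'(f^*)-\bar a''(f^*)u_0|\le K|b_0|+Lu_0^2/2.$$

By Cauchy–Schwarz, parts (a)–(c) and (A.1),

$$|r_j-QZ_j|\lesssim\|g_j\|_Q\Big(K\|b_0\|_Q+L\tau^2+\frac{\kappa\sigma\ell}{\sqrt{n_{\rm eff}}}\Big)\lesssim\|g_j\|_Q\,K\sqrt{\Delta/k}\lesssim\kappa\sqrt{\Delta r_j}. \tag{A.3}$$

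The functions $Z_j$ depend only on the source data and the split. Condition on any realization of these for which all $\|f_j\|_\infty\le\bar C$. The mean value theorem gives $|Z_j|\le2K\bar C|g_j|\le4K\bar C^2$. Apply Lemma D.3 with $t=2\ell$ and take a union bound. With probability at least $1-\delta/2$, for all $j$,

$$|\hat QZ_j-QZ_j|\lesssim K\bar C\|g_j\|_Q\sqrt{\frac{\ell}{n_0}}+\frac{K\bar C^2\ell}{n_0}\lesssim\kappa\sqrt{\Delta r_j}+\kappa\Delta. \tag{A.4}$$

Thus (A.4) and Proposition 5.1 hold together with probability at least $1-\delta$.

### A.3. Putting things together

Since $\hat P(E)<1/n$, no source covariate lies in $E$. By (d), the objective (2.1) has the same gradient at $f_j$ for $a$ as for $\bar a$, namely zero. Strict convexity gives $f_0=\tilde f$ and $f_j=\hat f_j$ for $j\ge1$.

The procedure minimizes $S_j=\widehat R(\hat f_j)-\widehat R(f^*)$. The quantities $S_j$ and $\mathcal R(\hat f_j)$ are obtained from $\hat QZ_j$ and $r_j$ by replacing $\bar a$ with $a$. By (d), the corresponding integrands agree outside $E$ and are bounded by a model constant on $E$. Therefore, by (3.2),

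$$|S_j-\hat QZ_j|+|\mathcal R(\hat f_j)-r_j|\le O(n^{-2})\le\mu^2R^2/n\le\Delta.$$

Together with (A.3) and (A.4), this verifies the hypothesis of Lemma 4.1 with $s\asymp\kappa\sqrt\Delta$. Hence

$$\mathcal R(\hat f)\le r_{\hat\jmath}+\Delta\lesssim\min_{1\le j\le m}r_j+\kappa^2\Delta,$$

and (A.2) gives (3.3).

Now insert the prescribed $\tilde\lambda$. The first term of $\Delta$ is at most $\mu^2R^2\log^8(nn_0/\delta)/n_{\rm eff}$. The others sum to $O(\ell^4)(n_{\rm eff}^{-1}+n_0^{-1})$, and by (3.2) the model constant here is at most $\mu^2R^2\log n$. This proves case 1. ∎

### A.4. Small samples

For case 2, it remains to consider $n<(\ell/c_0)^8$. Let $v=N^{-1}\sum_{\mathcal D_1}\varepsilon_i\Phi(x_i)$ and $g=\hat f_j-f^*$. Pair the stationarity equation of (2.1) with $g$. Since $a'$ is increasing, this gives $\lambda_j\langle\hat f_j,g\rangle\le\langle v,g\rangle$, so $\|g\|\le R+\|v\|/\lambda_1$.

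By Lemma D.1, $\|v\|\lesssim\sigma\ell M_2/\sqrt n$ with probability at least $1-\delta$. On this event, $\|\hat f-f^*\|_\infty=O(\ell\sqrt n)$.

If $a''$ is bounded, then $\mathcal R(\hat f)=O(\ell^2n)=O(\ell^{18}/n)$. If $\delta\ge n^{-3}$, then $\ell\le4\log n$, so $n$ and $\ell$ are $O(1)$ and $\mathcal R(\hat f)=O(1/n)$. Either bound implies (3.1), because $n_{\rm eff}\le n$. ∎

### A.5. Complement: necessity of the qualifications

The following examples justify Remark 3.1 and are not used in the proof. In both, the kernel is $xx'$, $P=Q$ is uniform on $[0,1]$, $f^*=0$, and $n,n_0$ are fixed.

For Gaussian regression, let $R\downarrow0$. The estimator does not change, while the factor multiplying $\zeta$ in (3.1) tends to zero. So $\zeta$, or the threshold on $n$, must depend on the model.

For Poisson regression, fix a small $\gamma>0$ and let $Y$ be a large integer. With probability $(\gamma/(eY!))^{n/2}$, every pair in $\mathcal D_1$ has $x_i\in[\gamma,2\gamma]$ and $y_i=Y$. The slope $\theta$ of each candidate solves $N^{-1}\sum_ix_i(Y-e^{\theta x_i})=\lambda_j\theta$. Hence $\theta\ge\log Y/(3\gamma)$, and

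$$\mathcal R(\hat f_j)=\int_0^1(e^{\theta x}-1-\theta x)\,dx\ge Y^{1/(4\gamma)}.$$

Take $\delta=(\gamma/(3Y!))^{n/2}$, so that $\log(1/\delta)\le Y^2$. Then $\mathcal R(\hat f)\ge\log^{1/(8\gamma)}(1/\delta)$ with probability greater than $\delta$. As $\gamma$ is arbitrary, no polylogarithmic $\zeta$ works for all $\delta$.

## B. Proof of Proposition 5.1

Put $q=(\delta/n)^{10}$. The exceptional events below have total probability $\lesssim n^3q$, which is at most $\delta/2$ by (3.2). When treating a single fit, we drop its index $j$.

### B.1. The design

Let $V_j=k\Sigma+\lambda_jI\succeq V_1$ and $D=2\sigma^{-1}\sqrt{An/k}$. By Assumption 3.1 and $M_1\ge1$,

$$\|\Phi(x)\|_{V_1^{-1}}^2=\sum_i\frac{\mu_i\phi_i(x)^2}{k\mu_i+\lambda_1}\le M_1^2\int_0^\infty\frac{A\,dt}{kA+\lambda_1t^2}=\frac{\pi M_1^2}{2}\sqrt{\frac{A}{k\lambda_1}}\le D.$$

The definition of $n_{\rm eff}$ gives $k\Sigma_0\preceq\omega V_1$. Thus, for every $h\in\mathcal F$,

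$$\|h\|_\infty\le\sqrt D\,\|h\|_V,\qquad \|h\|_Q\le\sqrt{\omega/k}\,\|h\|_V. \tag{B.1}$$

Let $\hat\Sigma$ be the empirical version of $\Sigma$ on the relevant half. Apply Lemma D.2 to $z_i=\sqrt k\,V_1^{-1/2}\Phi(x_i)$, with $d=kD=O(\sqrt n)$ and $t=20\ell$. By (3.2), both halves satisfy $k(\Sigma-\hat\Sigma)\preceq V_1/2$, except with probability $2nq$. Then, for every fit,

$$H\succeq\hat V:=k\hat\Sigma+\lambda I\succeq V/2. \tag{B.2}$$

From now on we condition on the split and on all source and target covariates, and assume (B.2).

### B.2. The linear term

Write (5.1) as $u=T\varepsilon$, where $T$ has columns $H^{-1}\Phi(x_i)/N$. By (B.2),

$$TT^*=\frac1NH^{-1}\hat\Sigma H^{-1}\preceq\frac{H^{-1}}{kN}\preceq\frac{4V^{-1}}{kn}. \tag{B.3}$$

Let $W$ be a fixed bounded linear map from $\mathcal F$ to a Hilbert space. Lemma D.1 and (B.3) give an absolute constant $c_1$ such that, except with probability $2q$,

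$$\|Wu\|\le\frac{c_1\sigma\ell}{\sqrt{kn}}\,\|WV^{-1/2}\|_{\rm HS}. \tag{B.4}$$

We use three choices of $W$.

- **Target norm.** Take $W=\Sigma_0^{1/2}$. Since $k\Sigma_0+\omega\lambda I\preceq2\omega V$, we have $\operatorname{Tr}(\Sigma_0V^{-1})\le2\omega\sum_i\mu_{0i}/(k\mu_{0i}+\omega\lambda)$. This proves the first bound in (b).

- **Candidate directions.** For the imputer, condition also on $\mathcal D_1$ and take $Wh=Q[\bar a''(f^*)g_jh]$. This map has rank at most one, so (B.1) gives $\|WV^{-1/2}\|_{\rm HS}\le K\|g_j\|_Q\sqrt{\omega/k}$. This proves (c).

- **Point evaluations.** Take $Wh=h(x)$ and define $\tau=c_1\sigma\ell\sqrt{D/(kn)}$, which has the stated order. Each fixed $x$ belongs to
$$E=\Big\{x:\max_{0\le j\le m}|u_j(x)|>\tau\Big\}$$
with probability at most $2(m+1)q$. By Fubini's theorem and Markov's inequality, $(\hat P+\hat Q+Q)(E)\le n^{-2}$ except with probability $6(m+1)n^2q$. In particular, $E$ then contains no source covariate.

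We also need a bound valid on $E$. By (B.3), $\|V^{1/2}T\|^2\le4/(kn)$. By (B.2), each column of $V^{1/2}T$ has squared norm at most $4D/N^2$, so $\|V^{1/2}T\|_{\rm HS}^2\le8D/n$. Lemma D.1 and (B.1) give, except with probability $2q$,

$$\|u\|_\infty\le\sqrt D\,\|u\|_V\lesssim\frac{\sigma D}{\sqrt n}+\tau=2\sqrt{A/k}+\tau. \tag{B.5}$$

By (3.2), $\tau\le C/2$. Hence $Qu^4\le\tau^4+O(n^{-2})\le2\tau^4$, again by (3.2). This completes (b).

### B.3. The remainder

The rest of the argument is deterministic. Let $J$ be the objective (2.1) with $\bar a$, and let $J^\circ$ be its version with noise-free labels. Their minimizers are $f$ and $f^\circ$.

Since $\bar a''\ge k$, the inequality $J^\circ(f^\circ)\le J^\circ(f^*)$ gives $k\|f^\circ-f^*\|_{\hat\Sigma}^2+\lambda\|f^\circ\|^2\le\lambda R^2$. Therefore $\|f^\circ\|\le R$, and

$$\|f^\circ\|_\infty\le C,\qquad\|f^\circ-f^*\|_{\hat V}^2\le5\lambda R^2. \tag{B.6}$$

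By (5.1), $\nabla J=\nabla J^\circ-Hu$. Since $\nabla J^\circ(f^\circ)=0$, the gradient after the Newton step consists only of Taylor remainders:

$$\nabla J(f^\circ+u)=\frac1N\sum_ie_i\Phi(x_i),\qquad e_i=\big[\bar a'(f^\circ+u)-\bar a'(f^\circ)-\bar a''(f^\circ)u\big](x_i).$$

As $x_i\notin E$, we have $|e_i|\le L\tau^2/2$. Put $w=f-f^\circ-u$. Strong convexity and $\nabla J(f)=0$ give

$$\|w\|_{\hat V}^2\le\langle\nabla J(f)-\nabla J(f^\circ+u),w\rangle=-\frac1N\sum_ie_iw(x_i)\le\frac{L\tau^2}{2\sqrt k}\|w\|_{\hat V}.$$

With (B.2), this yields

$$\|w\|_V\le L\tau^2/\sqrt k. \tag{B.7}$$

Since $b=(f^\circ-f^*)+w$, part (a) follows from (B.1), (B.2), (B.6) and (B.7).

Finally, (B.1) gives $\|w\|_\infty\le L\tau^2\sqrt{D/k}=O(\ell^2n^{-1/4})$, which is at most $C/2$ by (3.2). Hence $|f|\le3C/2+|u|$ everywhere. This is at most $2C$ outside $E$, and it is $\lesssim C+\sqrt{A/k}$ everywhere by (B.5). This proves (d). ∎

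## C. Proofs of Section 4

### C.1. Proof of Lemma 4.1

Put $x=\sqrt{r_{\hat\jmath}}$ and $y=\sqrt{r_j}$. From $S_{\hat\jmath}\le S_j$ we get $x^2-sx-s^2\le y^2+sy+s^2$, that is, $(x+y)(x-y-s)\le2s^2$. If $x>y+2s$, the two factors would exceed $2s$ and $s$ respectively, a contradiction. ∎

### C.2. Proof of Theorem 4.1

We may assume $m\ge2$. Identify functions with their vectors of values in $\mathbb R^{n_0}$. Put $g_j=\hat f_j-f^*$, $r_j=\mathcal R_{in}(\hat f_j)$ and $S_j=\widehat R(\hat f_j)-\widehat R(f^*)$. Then

$$r_j-S_j=\frac1{n_0}\langle a'(\tilde f)-a'(f^*),g_j\rangle,\qquad\|g_j\|^2\le\frac{2n_0r_j}{k}.$$

With probability at least $1-\delta/2$, we have $a'(\tilde f)-a'(f^*)=a''(f^*)(B+\tilde\varepsilon)+v$ coordinatewise, with $\|v\|_\infty\le L\eta^2/2$.

Let $p=\log(2m/\delta)\le2\log(m/\delta)$. By Markov's inequality for $p$-th moments and a union bound, $|\langle\tilde\varepsilon,a''(f^*)g_j\rangle|\le ep\tilde\sigma K\|g_j\|$ for all $j$, with probability at least $1-\delta/2$. On both events,

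$$|r_j-S_j|\le\frac{\|g_j\|}{n_0}\Big(K\|B\|+ep\tilde\sigma K+\frac{L\sqrt{n_0}\,\eta^2}{2}\Big)\le s\sqrt{r_j},\qquad s^2\asymp\frac{K\xi}{n_0k}.$$

Apply Lemma 4.1 and the inequality $(y+2s)^2\le(1+\epsilon)y^2+4(1+1/\epsilon)s^2$. ∎

## D. Useful lemmas

**Lemma D.1** (Linear images of the noise). *Let $\varepsilon_1,\dots,\varepsilon_N$ be independent and centered, with $\|\varepsilon_i\|_{\psi_1}\le\sigma$. Let $T$ be a fixed linear map from $\mathbb R^N$ to a Hilbert space. For $t\ge1$, with probability at least $1-2e^{-t}$,*

$$\|T\varepsilon\|\lesssim\sigma\big(\|T\|_{\rm HS}+t\|T\|\big).$$

*Proof.* The sub-exponential Hanson–Wright inequality (Götze et al., 2021, Proposition 1.1 with $\alpha=1$) states that, for a symmetric matrix $G$, with probability at least $1-2e^{-t}$,

$$|\varepsilon^\top G\varepsilon-\mathbb E\,\varepsilon^\top G\varepsilon|\lesssim\sigma^2\big(\sqrt t\,\|G\|_{\rm HS}+t^2\|G\|\big).$$

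Take $G=T^*T$. Then $\mathbb E\,\varepsilon^\top G\varepsilon\le4\sigma^2\|T\|_{\rm HS}^2$, $\|G\|=\|T\|^2$ and $\|G\|_{\rm HS}\le\|T\|\|T\|_{\rm HS}$, which gives the claim. ∎

**Lemma D.2** (Lower tail of a sample covariance). *Let $z_1,\dots,z_N$ be i.i.d. in a separable Hilbert space, with $\|z_i\|^2\le d$ and $S=\mathbb E\,z_i\otimes z_i\preceq I$. For $t\ge3$, with probability at least $1-de^{-t/2}$,*

$$S-\frac1N\sum_iz_i\otimes z_i\preceq\Big(\sqrt{\frac{2dt}{N}}+\frac t{3N}\Big)I.$$

*Proof.* Let $X_i$ be i.i.d. centered symmetric matrices with $X_i\preceq I$, $\|\mathbb EX_i^2\|\le v$ and $\operatorname{Tr}\mathbb EX_i^2\le vd$. The matrix Bernstein bound of Hsu et al. (2012; Theorem 4 in the preprint) states that the largest eigenvalue of $N^{-1}\sum_iX_i$ exceeds $\sqrt{2vt/N}+t/(3N)$ with probability at most $dt/(e^t-t-1)\le de^{-t/2}$.

In finite dimension, take $X_i=S-z_i\otimes z_i$ and $v=d$, using $\mathbb EX_i^2\preceq dS$ and $\operatorname{Tr}S\le d$. In general, apply this to the first $M$ coordinates of the $z_i$. The resulting events decrease to the desired one as $M\to\infty$. ∎

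**Lemma D.3** (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10). *For a fixed function $Z$ with $|Z|\le b$ and any $t>0$, with probability at least $1-2e^{-t}$,*

$$|\hat QZ-QZ|\le\|Z\|_Q\sqrt{\frac{2t}{n_0}}+\frac{2bt}{3n_0}.$$
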